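\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{palatino}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Poi}{\operatorname{Poi}}

\title{Asymptotically sharp lower bounds on the probability that a sum of associated Bernoulli random variables exceeds its mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine, up to a factor $1+o(1)$ as $np(1-p)\to\infty$, the least probability with which a sum of $n$ associated Bernoulli random variables of mean $p$ can exceed its mean. For $p=1/2$ it is $(1+o(1))\sqrt{(\log n)/n}$. The proof shows, by splitting the sum into random blocks, that such a sum can rarely exceed its mean only if its mean absolute deviation is large.
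\end{abstract}

\noindent \emph{Keywords}: lower bounds; associated random variables; increasing events; mean absolute deviation; random partitions

\section{Prologue, related work and main results}

Throughout, $X_1,\ldots,X_n$ are Bernoulli random variables with means $p_1,\ldots,p_n\in(0,1)$. We write $x_+=\max\{x,0\}$ and
\[ S=\sum_i X_i,\qquad \mu=\sum_i p_i,\qquad \sigma^2=\sum_i p_i(1-p_i),\qquad d=\tfrac12\,\EE\left[|S-\mu|\right]. \]
Thus $\sigma^2$ is the variance that $S$ would have if its terms were independent. The $X_i$ are called \emph{associated} if $\Cov(f(X),g(X))\geq 0$ for all coordinatewise nondecreasing functions $f,g$ of $X=(X_1,\ldots,X_n)$. Nondecreasing functions of independent random variables are associated (see Harris \cite{Harris} and Esary, Proschan and Walkup \cite{EPW}). So $S$ may count the members of any family of increasing events that occur in a random graph or in a percolation model. We ask how small $\PP[S>\mu]$ can be for such a sum.

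For $S\sim\Bin(n,p)$ the question is well understood. Greenberg and Mohri \cite{GM} proved that $\PP[S\geq np]>1/4$ for $p>1/n$. Pelekis and Ramon \cite{PR} proved that
\begin{equation}\label{PRbound}
\PP[S\geq np]\geq \frac{1}{2\sqrt2}\cdot\frac{\sigma}{1+\sqrt{\sigma^2+1}},\quad\text{for } p\in\left[\tfrac1n,1-\tfrac1n\right],
\end{equation}
and raised the problem of unequal means. Sharper binomial bounds are due to Doerr \cite{Doerr} and Pinelis \cite{Pinelis}. Recent work treats weighted sums of independent variables \cite{MS}, hypergeometric laws \cite{AP}, and laws with increasing failure rate \cite{AKKP}. For a stationary associated sequence with summable covariances, Newman's central limit theorem \cite{Newman} gives $\PP[S>\mu]\to1/2$. None of these results covers an arbitrary associated family.

The method of \cite{PR}, which goes through the mean absolute deviation, does give something in this generality. From $d=\EE[(S-\mu)_+]$, the bound $S\leq n$ and the Cauchy--Schwarz inequality we get
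\begin{equation}\label{basic}
d\leq (n-\mu)\cdot\PP[S>\mu]\qquad\text{and}\qquad d^2\leq \Var(S)\cdot\PP[S>\mu].
\end{equation}
Denuit, Dhaene and Ribas \cite{DDR} showed that, for convex $f$, the value of $\EE[f(S)]$ for associated terms is at least its value for independent terms with the same marginals. Berend and Kontorovich \cite{BK} showed that the mean absolute deviation of $\Bin(n,p)$ is at least $\sigma/\sqrt2$ when $n\geq2$ and $p\in[\frac1n,1-\frac1n]$. Hence associated variables with a common mean in this range satisfy
\begin{equation}\label{baseline}
\PP[S>np]\geq\frac{1}{2\sqrt2}\sqrt{\frac{p}{(1-p)n}}\qquad\text{and}\qquad \PP[S>np]\geq\frac{\sigma^2}{8\Var(S)}.
\end{equation}
Apart from the constants, we know of no better bounds in the literature.

We show that neither bound in (\ref{baseline}) has the right order in general, and we find the right orders together with the leading constants. The function $\Lambda(x)=-x-\log(1-x)$ is an increasing bijection from $[0,1]$ to $[0,\infty]$. Let $\psi$ be its inverse, so that $\psi(y)\leq\min\{1,\sqrt{2y}\}$ and $\psi(y)/\sqrt{2y}\to1$ as $y\to0$. Put
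\[ L(n,p)=p\cdot\psi\left(\frac{\log\left(n(1-p)/p\right)}{2np(1-p)}\right). \]

\begin{theorem}\label{main}
Let $n\geq2$ and $p\in[\frac1n,1-\frac1n]$, and let $X_1,\ldots,X_n$ be associated Bernoulli random variables of mean $p$.
\begin{enumerate}
\item[(a)] We have $\PP[S>np]\geq c\cdot L(n,p)$, where $c>0$ is an absolute constant.
\item[(b)] If $np(1-p)\to\infty$, then
\[ \PP[S>np]\geq(1-o(1))\cdot L(n,p), \]
and there are associated Bernoulli random variables of mean $p$ for which $\PP[S\geq np]\leq(1+o(1))\cdot L(n,p)$.
\end{enumerate}
\end{theorem}

For fixed $p$ we have
\[ L(n,p)=(1+o(1))\sqrt{\frac{p\log n}{(1-p)n}}. \]
In particular, given $n$ increasing events of probability $1/2$ in a product space, a majority of them occur with probability at least $(1-o(1))\sqrt{(\log n)/n}$, and this is best possible. For arbitrary events the probability can be of order $1/n$. The behaviour changes when $np$ is of order $\log n$: if $np/\log n\to b\in(0,\infty)$, then $L(n,p)/p\to\psi(1/b)$.

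Our second result is, like (\ref{PRbound}), a bound in terms of the variance. It allows unequal means.

\begin{theorem}\label{variance}
Let $n$, $p_1,\ldots,p_n$ and $\theta$ vary so that $\theta\to\infty$ and $\log\theta=o(\sigma^2)$. If the $X_i$ are associated and $\Var(S)\leq\theta\sigma^2$, then
\[ \PP[S>\mu]\geq(2-o(1))\cdot\frac{\log\theta}{\theta}. \]
If in addition $\theta\cdot\max_ip_i\leq\sigma\sqrt{2\log\theta}$, then there are associated Bernoulli random variables with the given means for which $\Var(S)\leq\theta\sigma^2$ and $\PP[S\geq\mu]\leq(2+o(1))(\log\theta)/\theta$.
\end{theorem}

The assumption $\log\theta=o(\sigma^2)$ cannot be dropped: if $X_1=\cdots=X_n$ have mean $(\log n)/n$, we may take $\theta=n$, and the probability is $(\log\theta)/\theta$. For a fixed common mean $p$, the range in the last sentence of the theorem ends where $2(\log\theta)/\theta$ has fallen to $(1+o(1))L(n,p)$. So in that case the two theorems show that the least probability is $(1+o(1))\max\{2(\log\theta)/\theta,\,L(n,p)\}$ whenever $n,\theta\to\infty$.

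The main step is the following estimate.

\begin{theorem}\label{key}
For every $\varepsilon>0$ there is $\delta>0$ with the following property. If the Bernoulli random variables $X_i$ are associated, $\sigma\geq1/\delta$, and $k$ is a real number with $\EE[|S-k|]\leq\delta\sigma^2$, then
\[ \PP[S>k]\geq\delta\cdot\exp\left(-(1+\varepsilon)\frac{\left\{\EE[(k-S)_+]\right\}^2}{2\sigma^2}\right). \]
\end{theorem}

For $k=\mu$ the exponent is $-(1+\varepsilon)d^2/(2\sigma^2)$. Thus Theorem \ref{key} is strong when the mean absolute deviation is small, whereas (\ref{basic}) is strong when it is large. The logarithms come from balancing the two.

For independent terms, Theorem \ref{key} is a form of Kolmogorov's lower exponential bound \cite{Kolmogorov}, and cutting a sum into blocks is a classical way of proving such bounds. Under association a given block need not be close to normal, so we choose the blocks at random. To control the law of a typical block we borrow the second moment argument used for random projections by Diaconis and Freedman \cite{DF}; see also Sudakov \cite{Sudakov}.

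Theorem \ref{key} is proved in Section \ref{sectionkey}, and the other two theorems in Section \ref{sectionmain}. In Section \ref{remarks} we show that Theorem \ref{main} fails under a standard weaker notion of positive dependence.

\section{Proof of Theorem \ref{key}}\label{sectionkey}

In this section the $X_i$ are associated, and $C$ denotes an absolute constant whose value may change from line to line. We need three lemmata. The first reduces the problem to a single random block.

For $J\subseteq\{1,\ldots,n\}$ write $S_J=\sum_{i\in J}X_i$ and $\mu_J=\sum_{i\in J}p_i$. Given $\eta\in(0,1)$, let $Q_\eta(J)$ be the largest real number $u$ with $\PP[S_J\geq u]\geq\eta$. A \emph{random set of density $1/m$} contains each index with probability $1/m$, independently of the other indices and of $X$.

\begin{lemma}\label{blocks}
Let $m$ be a positive integer and let $J$ be a random set of density $1/m$. Then
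\[ \PP\big[S\geq m\cdot\EE[Q_\eta(J)]\big]\geq\eta^m. \]
\end{lemma}
\begin{proof}
Colour the indices independently and uniformly with $m$ colours. Each colour class has the same law as $J$. Hence some colouring, with classes $J_1,\ldots,J_m$, satisfies $\sum_jQ_\eta(J_j)\geq m\,\EE[Q_\eta(J)]$. Fix this colouring. The $m$ events $\{S_{J_j}\geq Q_\eta(J_j)\}$ are increasing and have probability at least $\eta$ each. By association they all occur with probability at least $\eta^m$.
\end{proof}

Let $Y_i=X_i-p_i$ and $Y=(Y_1,\ldots,Y_n)$, and let $Y'$ be an independent copy of $Y$. The next lemma says that, when $d$ is small compared to $\sigma^2$, the vectors $Y/\sigma$ and $Y'/\sigma$ are nearly orthonormal.

\begin{lemma}\label{gram}
We have $\EE\left[\left|\|Y\|^2-\sigma^2\right|\right]\leq4d$ and $\EE\left[|\langle Y,Y'\rangle|\right]\leq4d$.
\end{lemma}
\begin{proof}
Let $T=\sum_ic_iY_i$, and suppose first that all $c_i\in[0,1]$. Both $\operatorname{sign}(T)$ and $S-\mu-T$ are nondecreasing functions of $X$, and the latter has mean zero. Therefore
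\[ 2d\geq\EE[(S-\mu)\operatorname{sign}(T)]=\EE[|T|]+\Cov\left(S-\mu-T,\operatorname{sign}(T)\right)\geq\EE[|T|]. \]
Separating positive and negative coefficients gives $\EE[|T|]\leq4d$ whenever all $c_i\in[-1,1]$. The first claim follows because $Y_i^2=p_i(1-p_i)+(1-2p_i)Y_i$. For the second, condition on $Y'$ and take $c_i=Y_i'$.
\end{proof}

The third lemma is a standard form of the central limit theorem. Let $G,G'$ be independent standard normal random variables, independent of everything else, and let $\overline\Phi(x)=\PP[G\geq x]$.

\begin{lemma}\label{lindeberg}
Let $H:\mathbb{R}^2\to\mathbb{R}$ be smooth, with partial derivatives of orders two and three bounded in absolute value by $B$. Let $\zeta_1,\ldots,\zeta_n$ be independent mean-zero random vectors in $\mathbb{R}^2$ with $\|\zeta_i\|\leq\rho$, and let $\Gamma$ be the covariance matrix of their sum. Then
\[ \Big|\EE\Big[H\Big(\sum_i\zeta_i\Big)\Big]-\EE[H(G,G')]\Big|\leq CB\Big(\rho\operatorname{tr}\Gamma+\sum_{a,b}|(\Gamma-\mathrm{Id})_{ab}|\Big). \]
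\end{lemma}
\begin{proof}
Following Lindeberg, replace the $\zeta_i$ one at a time by independent centred normal vectors with the same covariance matrices. By Taylor's formula, the $i$-th replacement changes the expectation by at most
\[ CB\left(\EE[\|\zeta_i\|^3]+\EE[\|\zeta_i\|^2]^{3/2}\right)\leq 2CB\rho\,\EE[\|\zeta_i\|^2]. \]
These errors add up to $2CB\rho\operatorname{tr}\Gamma$, and we arrive at a centred normal vector $N$ with covariance matrix $\Gamma$. Now let $N_u=\sqrt u\,N+\sqrt{1-u}\,(G,G')$. Gaussian integration by parts gives
\[ \frac{\mathrm d}{\mathrm du}\EE[H(N_u)]=\frac12\sum_{a,b}(\Gamma-\mathrm{Id})_{ab}\,\EE[\partial_a\partial_bH(N_u)], \]
and it remains to integrate over $u\in(0,1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{key}]
Since $-\log\overline\Phi(x)=(1+o(1))x^2/2$ as $x\to\infty$, we can fix $K\geq1$, depending only on $\varepsilon$, such that
\begin{equation}\label{eta}
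\eta:=\tfrac12\,\overline\Phi(K+2)\quad\text{satisfies}\quad\log(1/\eta)\leq(1+\varepsilon)K^2/2.
\end{equation}
The number $\delta\leq\eta^2$ will be chosen at the end. Let $D=\EE[(k-S)_+]$. Then $D\leq\delta\sigma^2$. Also $d\leq\delta\sigma^2$, because $2d\leq\EE[|S-k|]+|k-\mu|\leq2\,\EE[|S-k|]$. Set
\[ m=2+\left\lfloor\frac{D^2}{K^2\sigma^2}\right\rfloor,\qquad\tau=\frac{\sigma\sqrt{m-1}}{m},\qquad Z=\frac{(k-S)_+}{m\tau}. \]
These choices give
\begin{equation}\label{sizes}
\EE[Z]=\frac{D}{\sigma\sqrt{m-1}}\leq K\qquad\text{and}\qquad\frac1{\tau^2}\leq\frac{2m}{\sigma^2}\leq\frac4{\sigma^2}+\frac{2D^2}{\sigma^4}\leq6\delta^2.
\end{equation}

Let $J$ be a random set of density $1/m$, let $\xi_i$ be the indicator of $\{i\in J\}$, and define
\[ V=\frac1\tau\sum_i\Big(\xi_i-\frac1m\Big)Y_i. \]
Since $\Var(\xi_i)=\tau^2/\sigma^2$, we have $\EE[V^2]=\EE[\|Y\|^2]/\sigma^2=1$. Moreover,
\begin{equation}\label{decomp}
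\frac1\tau\Big(S_J-\mu_J-\frac{k-\mu}{m}\Big)=V+\frac{S-k}{m\tau}\geq V-Z.
\end{equation}

We first show that $\PP[V-Z\geq1\mid J]\geq\eta$ for most $J$. Fix a smooth function $h:\mathbb{R}\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, and put
\[ F(J)=\EE[h(V-Z)\mid J],\qquad F_0=\EE[h(G-Z)]. \]
The function $\overline\Phi$ is convex and decreasing on $[0,\infty)$. So Jensen's inequality and (\ref{sizes}) give
\[ F_0\geq\EE\left[\overline\Phi(Z+2)\right]\geq\overline\Phi(K+2)=2\eta. \]
For real $z$ let $h_z(v)=h(v-z)-\EE[h(G-z)]$, so that $F(J)-F_0=\EE[h_Z(V)\mid J]$. Take $Y'$ independent of $(Y,J)$, and define $V',Z'$ from $Y'$ as $V,Z$ were defined from $Y$, using the same set $J$. Then
\[ \EE\left[(F(J)-F_0)^2\right]=\EE\left[h_Z(V)\,h_{Z'}(V')\right]. \]
Condition on $Y$ and $Y'$, which fixes $Z$ and $Z'$. Now $(V,V')$ is the sum of the independent mean-zero vectors $\tau^{-1}(\xi_i-\frac1m)(Y_i,Y_i')$. Each has norm at most $\sqrt2/\tau$, and the covariance matrix of the sum is
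\[ \Gamma=\frac1{\sigma^2}\begin{pmatrix}\|Y\|^2&\langle Y,Y'\rangle\\ \langle Y,Y'\rangle&\|Y'\|^2\end{pmatrix}. \]
The function $H(v,v')=h_Z(v)h_{Z'}(v')$ has mean zero at $(G,G')$, and its derivatives of orders two and three are bounded by an absolute constant. Apply Lemma \ref{lindeberg} and then average over $Y,Y'$. By Lemma \ref{gram} and (\ref{sizes}),
\[ \EE\left[(F(J)-F_0)^2\right]\leq C\Big(\frac1\tau+\frac d{\sigma^2}\Big)\leq C\delta. \]
Call $J$ \emph{bad} if $F(J)<\eta$. By Chebyshev's inequality, the probability $\beta$ that $J$ is bad satisfies $\beta\leq C\delta/\eta^2$.

Next we estimate the mean of
\[ q(J)=\frac1\tau\Big(Q_\eta(J)-\mu_J-\frac{k-\mu}{m}\Big). \]
If $J$ is not bad, then $\PP[V-Z\geq1\mid J]\geq F(J)\geq\eta$, and (\ref{decomp}) gives $q(J)\geq1$. For an arbitrary $J$, let $a(J)=K+\EE[\,|V|\mid J]$. Markov's inequality, applied to $|V|+Z$, shows that
\[ \PP[V-Z\geq-2a(J)\mid J]\geq\tfrac12\geq\eta, \]
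and so $q(J)\geq-2a(J)$. As $\EE[V^2]=1$, the Cauchy--Schwarz inequality gives $\EE[a(J)\mathbf 1_{\{J\text{ bad}\}}]\leq K\beta+\sqrt\beta$. Altogether,
\[ \EE[q(J)]\geq1-\beta-2K\beta-2\sqrt\beta. \]
This is positive once $\delta$ is small enough in terms of $K$, and we fix such a $\delta\leq\eta^2$.

Since $\EE[\mu_J]=\mu/m$, we obtain $m\,\EE[Q_\eta(J)]=k+m\tau\,\EE[q(J)]>k$. Lemma \ref{blocks} and (\ref{eta}) now yield
\[ \PP[S>k]\geq\eta^m\geq\eta^2\exp\left(-\frac{\log(1/\eta)}{K^2}\cdot\frac{D^2}{\sigma^2}\right)\geq\delta\exp\left(-(1+\varepsilon)\frac{D^2}{2\sigma^2}\right). \qedhere \]
\end{proof}

\section{Proofs of Theorems \ref{main} and \ref{variance}}\label{sectionmain}

Two more lemmata are needed. When $np$ is at most of order $\log n$, the relevant values of $d$ are comparable to $\sigma^2$, and Theorem \ref{key} does not apply. In that range we use Poisson approximation for the blocks.

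\begin{lemma}\label{sparse}
Fix $x\in(0,1)$. Let the $X_i$ be associated with common mean $p$, where $p\to0$ and $\mu=np\to\infty$. If $d\leq x\mu$, then
\[ \PP[S>\mu]\geq\exp\big(-(\Lambda(x)+o(1))\mu\big). \]
\end{lemma}
\begin{proof}
Fix a positive integer $K$ and let $m=\lceil\mu/K\rceil$, so that $\mu/m\leq K$ and $\mu/m\to K$. Let $g(s)=\PP[\Poi(s)>K]$, where $\Poi(s)$ is a Poisson random variable of mean $s$. Since $g'(s)=e^{-s}s^K/K!$, the function $g$ is increasing, and it is convex on $[0,K]$. Put $\eta=\frac12g((1-x)K)$. Let $J$ be a random set of density $1/m$ and let $F(J)=\PP[S_J>K\mid J]$.

Given $X$, the law of $S_J$ is $\Bin(S,1/m)$. By Le Cam's inequality (see \cite{BHJ}), this law is within $S/m^2$ of that of $\Poi(S/m)$ in total variation. The random variable $\min\{S,\mu\}/m$ lies in $[0,K]$ and has mean $(\mu-d)/m\geq(1-x)\mu/m$. By Jensen's inequality,
\[ \EE[F(J)]\geq\EE\left[g\left(\frac{\min\{S,\mu\}}m\right)\right]-\frac\mu{m^2}\geq g\left(\frac{(1-x)\mu}{m}\right)-\frac Km=2\eta-o(1). \]

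For a set $A$ of indices, let $\chi_A$ be the indicator of $\{|J\cap A|>K\}$. For fixed sets $A,A'$, the variables $\chi_A$ and $\chi_{A'\setminus A}$ are independent, and $0\leq\chi_{A'}-\chi_{A'\setminus A}\leq|J\cap A\cap A'|$. Hence $\Cov(\chi_A,\chi_{A'})\leq|A\cap A'|/m$. Averaging over two independent copies $A,A'$ of $\{i:X_i=1\}$ gives
\[ \Var(F(J))\leq\frac{np^2}m\leq Kp\to0. \]
So with probability $1-o(1)$ we have $F(J)\geq\eta$, that is, $Q_\eta(J)\geq K+1$. As $Q_\eta(J)$ is never negative,
\[ m\,\EE[Q_\eta(J)]\geq(1-o(1))\frac{K+1}K\,\mu, \]
which eventually exceeds $\mu$. Lemma \ref{blocks} then gives $\PP[S>\mu]\geq\eta^m$, and therefore
\[ \liminf\frac{\log\PP[S>\mu]}\mu\geq\frac{\log\eta}K\geq\frac1K\log\left(\frac{e^{-(1-x)K}((1-x)K)^{K+1}}{2\,(K+1)!}\right). \]
By Stirling's formula the right-hand side tends to $-\Lambda(x)$ as $K\to\infty$.
\end{proof}

The examples come from the familiar common shock model, in which one rare event raises all the success probabilities at once.

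\begin{lemma}\label{shock}
Let $\alpha\in(0,1)$, and let $r_1,\ldots,r_n>0$ satisfy $r_i\leq1-p_i$ and $\alpha r_i\leq p_i$. Put $u=\alpha\sum_ir_i$, and let $S_0$ be a sum of independent Bernoulli random variables with means $p_i-\alpha r_i$. Then there are indicators $X_i$ of increasing events in a product space, with means $p_i$, such that $\Var(S)\leq\sigma^2+u^2/\alpha$ and
\[ \PP[S\geq\mu]\leq\alpha+\PP[S_0\geq\mu]\leq\alpha+\exp\left(-\frac{u^2}{2\sigma^2+3u}\right). \]
\end{lemma}
\begin{proof}
Let $W,U_1,\ldots,U_n$ be independent, where $W$ is Bernoulli of mean $\alpha$ and the $U_i$ are uniform on $[0,1]$. Let $X_i$ be the indicator of the increasing event
\[ \{U_i+p_i+(W-\alpha)r_i\geq1\}. \]
The assumptions ensure that $p_i+(W-\alpha)r_i\in[0,1]$. So $\EE[X_i]=p_i$, and $\Cov(X_i,X_j)=\alpha(1-\alpha)r_ir_j$ for $i\neq j$. This gives the bound on the variance.

Given $W=0$, the sum $S$ has the law of $S_0$, whose mean is $\mu-u$ and whose variance is at most $\sigma^2+u$. By Bernstein's inequality, $\PP[S_0\geq\mu]\leq\exp\left(-u^2/(2(\sigma^2+u)+2u/3)\right)$.
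\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Write
\[ w=\PP[S>np],\qquad R=\frac\sigma p=\sqrt{\frac{n(1-p)}p},\qquad y=\frac{\log R}{\sigma^2}. \]
Then $R>1$ and $L(n,p)=p\,\psi(y)\leq\min\{p,\sqrt{2\log R}/R\}$. The first inequality in (\ref{basic}) becomes
\begin{equation}\label{dw}
d\leq wR\sigma=\frac wp\,\sigma^2.
\end{equation}

(a) Take $\delta$ from Theorem \ref{key} with $\varepsilon=1$. If $\sigma<1/\delta$, then (\ref{baseline}) gives $w\geq p/(2\sqrt2\,\sigma)\geq\delta p/(2\sqrt2)$, which suffices. If $w\geq\delta p/2$, we are also done. In the remaining case, (\ref{dw}) shows that Theorem \ref{key} applies with $k=\mu$, and it gives $w\geq\delta\exp(-w^2R^2)$. Hence either $w^2R^2\geq\frac12\log R$, or $w\geq\delta/\sqrt R\geq\delta\sqrt{\log R}/R$. Both alternatives imply the claim.

(b) By passing to subsequences we may assume that $y\to y_0\in[0,\infty]$. Note that $R\geq\sigma\to\infty$.

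\emph{Case 1: $y_0=0$.} Here $L(n,p)=(1+o(1))\sqrt{2\log R}/R$. Fix $\varepsilon>0$. For the lower bound we may assume that $w\leq\sqrt{2\log R}/R$. Then (\ref{dw}) gives $d\leq\sigma\sqrt{2\log R}=o(\sigma^2)$, so Theorem \ref{key} eventually applies and
\[ \frac{\sqrt{2\log R}}R\geq w\geq\delta\exp\left(-(1+\varepsilon)\frac{w^2R^2}2\right). \]
Taking logarithms, we find $(1+\varepsilon)w^2R^2\geq(2-o(1))\log R$.

For the example, use Lemma \ref{shock} with $r_i=1-p$ and $\alpha=\sqrt{2(1+\varepsilon)\log R}/R$. This is eventually allowed, since $\alpha/p=\sqrt{2(1+\varepsilon)y}\to0$. We have $u=\sigma\sqrt{2(1+\varepsilon)\log R}=o(\sigma^2)$, and so
\[ \PP[S\geq np]\leq\alpha+R^{-1-\varepsilon+o(1)}=(1+o(1))\alpha. \]
As $\varepsilon$ is arbitrary, both assertions follow.

\emph{Case 2: $y_0>0$.} Here $L(n,p)=(\psi(y_0)+o(1))p$. From $\log(1/p)=y\sigma^2-\log\sigma$ we see that $p\to0$, that $\mu\to\infty$, and that
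\begin{equation}\label{rate}
\frac{\log(1/p)}\mu\to y_0.
\end{equation}
Suppose that $w\leq xp$ along a subsequence, for some fixed $x$ with $0<x<\psi(y_0)$. Then $d\leq x\mu$ by (\ref{dw}), and Lemma \ref{sparse} gives $p\geq w\geq\exp(-(\Lambda(x)+o(1))\mu)$. Since $\Lambda(x)<y_0$, this contradicts (\ref{rate}). The lower bound follows.

If $y_0=\infty$, the example is $X_1=\cdots=X_n$, for which $\PP[S\geq np]=p$. Otherwise, fix $x\in(\psi(y_0),1)$ and use Lemma \ref{shock} with $r_i=1-p$ and $\alpha=xp/(1-p)$. Then $S_0\sim\Bin(n,(1-x)p)$, and Chernoff's bound gives $\PP[S_0\geq\mu]\leq e^{-\Lambda(x)\mu}$. This is $o(p)$ by (\ref{rate}), because $\Lambda(x)>y_0$. Thus $\PP[S\geq np]\leq(x+o(1))p$, and $x$ may be taken arbitrarily close to $\psi(y_0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{variance}]
The hypotheses imply that $\sigma\to\infty$. Fix $\varepsilon>0$ and let $w=\PP[S>\mu]$. For the lower bound we may assume that $w\leq2(\log\theta)/\theta$. By (\ref{basic}),
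\[ \frac{d^2}{\sigma^2}\leq w\theta\leq2\log\theta=o(\sigma^2). \]
So Theorem \ref{key} eventually applies with $k=\mu$, and
\[ \frac{2\log\theta}\theta\geq w\geq\delta\exp\left(-(1+\varepsilon)\frac{w\theta}2\right). \]
Hence $(1+\varepsilon)w\theta\geq(2-o(1))\log\theta$.

For the example, use Lemma \ref{shock} with
\[ u=\sigma\sqrt{2(1+\varepsilon)\log\theta},\qquad\alpha=\frac{u^2}{(\theta-1)\sigma^2},\qquad r_i=\frac{(\theta-1)\,p_i(1-p_i)}u. \]
Then $\alpha\sum_ir_i=u$ and $\alpha\to0$. The additional hypothesis gives $r_i\leq1-p_i$. Since $u=o(\sigma^2)$, we eventually have $\alpha r_i=up_i(1-p_i)/\sigma^2\leq p_i$. The lemma yields $\Var(S)\leq\theta\sigma^2$ and
\[ \PP[S\geq\mu]\leq\frac{2(1+\varepsilon)\log\theta}{\theta-1}+\theta^{-1-\varepsilon+o(1)}. \]
As $\varepsilon$ is arbitrary, the proof is complete.
\end{proof}

\section{Concluding remarks}\label{remarks}

Lemma \ref{blocks} applies association to events that depend on many variables each. Many results on positively dependent indicators need less, namely that the $X_i$ be \emph{positively related} (see \cite{BHJ}). This means that each $X_i$ has nonnegative covariance with every nondecreasing function of the other variables. That assumption is not enough for Theorem \ref{main}.

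To see this, fix $p$, let $B\sim\Bin(n,p)$, and put
\[ b=\EE[np-B\mid B\leq np],\qquad\alpha=\frac b{b+n(1-p)}. \]
With probability $\alpha$ set all $X_i$ equal to $1$. Otherwise, sample independent Bernoulli random variables of mean $p$ conditioned on their sum being at most $np$. The resulting $X_i$ are exchangeable and have mean $p$. By averaging over permutations of the other variables, they are positively related as soon as the quantities
\[ n\Cov\left(X_1,\mathbf 1_{\{S-X_1\geq j\}}\right)=\EE\left[(np-S)\mathbf 1_{\{S\leq j\}}\right]-p(n-j)\,\PP[S=j] \]
are nonnegative for $1\leq j\leq n-1$. For $j\leq np$ the right-hand side is a multiple of the same expression for $B$, which is zero. For $np<j<n$ it equals $\alpha n(1-p)$. So the $X_i$ are positively related. However, $b=(1+o(1))\sigma\sqrt{2/\pi}$ by the central limit theorem, and hence
\[ \PP[S>np]=\alpha=(1+o(1))\sqrt{\frac{2p}{\pi(1-p)n}}. \]
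This has the order of the first bound in (\ref{baseline}), and is smaller than $L(n,p)$ by a factor of order $\sqrt{\log n}$.

Our sharp results are asymptotic, and we have not tried to compute good values of $c$ and $\delta$. We also leave open the case of Theorem \ref{variance} in which $\theta>1$ is fixed and $\sigma\to\infty$. It would be interesting to know whether the common shock model remains extremal there.

\end{document}
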